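# Instance-Optimal Error Exponents under a Fixed Budget in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-item identification in a Plackett-Luce model from a fixed number $Q$ of plays. Each play offers exactly $k$ of the $n$ items and reveals the top $m$. Saha and Gopalan left open how the error exponent depends on the instance. We answer this for all $n,k,m$ and all weight vectors, with universal constants. We give an explicit rate $G(\theta)$ such that every order-oblivious algorithm errs with probability at least $\frac14e^{-64QG(\theta)}$, even if it knows the weights up to relabelling. One polynomial-time algorithm, knowing nothing about the weights, attains exponent $\Omega(G(\theta)/L)$ on every instance, where $L=\ln(2+\frac{n-k}{m})$. No algorithm can improve the factor $L$. Hence an algorithm that is instance-optimal up to a constant exists exactly when $n-k=O(m)$. When upper bounds on the sorted weights are known, we determine the optimal exponent up to a universal constant.

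## 1 Introduction

A learner must name the best of $n$ items after $Q$ experiments. Each experiment shows $k$ items to a user and records the user's $m$ favourites in order. This models a survey, a tournament or an online test whose length is set in advance. Under the Plackett-Luce (PL) model, the error probability can decay exponentially in $Q$. We ask for the best exponent on a given instance.

Saha and Gopalan [1, Sec. 5] studied this question. For weights $1=\theta_1>\theta_2\ge\dots\ge\theta_n$ and gaps $\Delta_j=1-\theta_j$, they state that an exponent of order $m\Delta_2^2/(n+k\log k)$ is achievable, and that none exceeds $2m/\sum_{j\ge2}\theta_j^2/\Delta_j^2$. They pose closing the gap as an open problem.

Both expressions can be far from the answer. The table gives orders of magnitude for $n\ge k^2$ and $\Delta\le1/n$. The middle column is the rate found here, which is the optimal exponent up to the logarithmic factor $L$.

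| Instance | Algorithm of [1] | $G(\theta)$ | Converse of [1] |
|---|---|---|---|
| $(1,\frac1k,\dots,\frac1k)$ | $m/n$ | $mk/n$ | $mk^2/n$ |
| $(1,1-\Delta,\frac1n,\dots,\frac1n)$ | $m\Delta^2/n$ | $\Delta^2$ | $m\Delta^2$ |
| $(1,1-\Delta,\frac12,\dots,\frac12)$ | $m\Delta^2/n$ | $m\Delta^2/k$ | $m\Delta^2$ |

Our contributions need no bound on the ratios between weights.

**(1)** We give a parameter-free algorithm with exponent $\Omega(G(\theta)/L)$ on every instance (Thm. 3).

**(2)** We show that on every instance, no order-oblivious algorithm has exponent above $64G(\theta)$ (Thm. 4).

**(3)** We find the optimal exponent, up to a universal constant, when the instance is known to be at least as easy as a given one (Thm. 5).

**(4)** We prove that the price of not knowing the instance is of order exactly $L=\ln(2+\frac{n-k}{m})$, for all $n,k,m$ (Thm. 6).

Appendix A discusses related work and the ideas we borrow. Appendices B–D contain complete proofs.

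## 2 Problem Setup

**Notation.** Write $[n]=\{1,\dots,n\}$, $x\wedge y=\min(x,y)$ and $\theta(S)=\sum_{a\in S}\theta_a$. Throughout, $1\le m<k\le n$, and
$$d=n-k,\qquad L=\ln(2+d/m).$$
The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. In the analysis, items are indexed so that $1=\theta_1>\theta_2\ge\dots\ge\theta_n>0$. The learner sees them under arbitrary labels.

**Definition 1 (PL model with top-$m$ ranking feedback).** A *play* of a set $S$ of exactly $k$ items consists of $m$ successive *draws*. If $R\subseteq S$ is the set of items not yet drawn, the next draw is $a\in R$ with probability $\theta_a/\theta(R)$. The learner sees the draws in order. Winner feedback is the case $m=1$.

Equivalently, the items ring at independent exponential times with rates $\theta_a$, and the learner sees the first $m$ to ring.

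**Definition 2 (Error exponent).** Given $Q$, an algorithm $\mathcal A$ makes at most $Q$ adaptive plays and outputs an item. Let $\delta_{\mathcal A}(\theta,Q)$ be its largest error probability over all labellings of $\theta$. Put
$$E_{\mathcal A}(\theta)=\liminf_{Q\to\infty}\frac1Q\ln\frac1{\delta_{\mathcal A}(\theta,Q)},\qquad E^*(\theta)=\sup_{\mathcal A}E_{\mathcal A}(\theta).$$

An order-oblivious algorithm, as in [1], has the same error under every labelling. Any algorithm becomes order-oblivious after a random relabelling. Thus $E^*(\theta)$ is the best exponent of an order-oblivious algorithm tailored to $\theta$.

**The rate.** Let
$$f(\Delta,x)=\ln\Big(1+\frac{\Delta^2}{x}\Big),\qquad W=\sum_{a>d+m}\theta_a,$$
with $f(\Delta,0)=\infty$. So $W$ is the total weight of the $k-m$ lightest items. Define
$$g_j=m\,\frac{j\wedge k}{j}\,f\big(\Delta_j,(j\wedge k)\theta_j\big),\qquad G(\theta)=\min\Big\{f(\Delta_2,\theta_2),\ \ mf(\Delta_2,W),\ \ \min_{2\le j\le n}g_j\Big\}.$$

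The three terms describe three obstacles. A play compares the top two items at most once, however long the list is. Every draw is contested by weight at least $W$. Finally, the best item can hide among the top $j$.

The function $f$ increases in $\Delta$ and decreases in $x$. We often use that
$$xf(\Delta,x)\text{ increases in }x,\qquad\text{so}\qquad f(\Delta,x+y)\ge\tfrac12\min\{f(\Delta,x),f(\Delta,y)\}.\tag{1}$$

## 3 An instance-dependent exponent without knowledge of the instance

**High-level idea.** The algorithm, *Quota-Heats*, eliminates items in stages. It must overcome three difficulties.

First, a few heavy items can fill every list and hide the others. We withdraw an item once it reaches a quota of appearances, which limits this effect on every sample path.

Second, sets must be padded to size $k$, and heavy padding wastes the list. We use two padding rules and pool their data.

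Third, $G(\theta)$ grows without bound as the suboptimal weights vanish, while the chance of an unlucky random grouping stays fixed. We therefore form groups by a deterministic design.

**Subroutines.** The algorithm reads only the first $\bar m=\max(1,\lfloor m/1536\rfloor)$ draws of each play, and calls those items *listed*. The subroutines use a set $P$ of $k$ items chosen in Step 1 below.

**(1) Heat$(A,u,T)$.** The inputs are a set $A$ of at most $k$ *starters*, an integer $0\le u\le d/2$, and a length $T$. The heat makes $2T$ plays, with all counts starting from zero. Its quotas are
$$r=\Big\lfloor\frac{2T\bar m}{u+1}\Big\rfloor+1,\qquad r'=\Big\lfloor\frac{T\bar m}{d-u+1}\Big\rfloor+1.$$

- A starter is *promoted* once it has been listed $r$ times. Every play contains all unpromoted starters.
- In the first $T$ plays, the set is completed with items outside $A$ that have been listed fewer than $r'$ times.
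- In the last $T$ plays, it is completed with items of $P$.

At most $u$ starters are promoted, and at most $d-u$ other items reach $r'$ in the first half. So the set can always be completed.

Starters that are never promoted are *finishers*. Let $w_{ab}$ count the plays containing $a$ and $b$ in which $a$ is listed and $b$ is not listed before it. A finisher $b$ *defeats* another finisher $a$ if $w_{ba}\ge w_{ab}$.

**(2) Cut$(A,u)$ with budget $N$.** Run Heat$(A,u,\lfloor N/2\rfloor)$ and discard every finisher with more than $u$ defeats. If $y$ finishers remain, then $\binom y2\le yu$. Hence at most $3u+1$ starters remain, counting the promoted ones.

**(3) League on $j>k$ survivors with budget $N$.** Choose a prime $p\in[j,2j]$ and identify the survivors with distinct elements of $\mathbb Z_p$. For each $s\ne0$ and each $t$ in $\mathbb Z_p$, run a heat whose starters are the survivors $a$ with $(sa+t\bmod p)<k$. Use $u=\lfloor k/64\rfloor$ and $T=\lfloor N/(2p(p-1))\rfloor$. Discard the $\lceil j/16\rceil$ survivors with the most defeats in total.

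**Algorithm description.** The number of survivors is $j$. If a cut leaves fewer than the stated number, arbitrary discarded items are restored.

- **Step 1: Finding light padding.** Play independent uniformly random $k$-sets. Let $P$ consist of the $k$ items with the fewest first places.
- **Step 2: Opening cut.** If $d\le k$, apply Cut to any $k$ items with $u=\lfloor d/2\rfloor$, and keep the other $d$ items. In either case set $j=n\wedge(3d+1)$.
- **Step 3: Leagues.** While $j>k$, run League and set $j\leftarrow j-\lceil j/16\rceil$.
- **Step 4: Cuts.** While $j>1$, apply Cut to the survivors and set $j\leftarrow3u+1$. Use $u=\lfloor j/8\rfloor$ if $j>m$, and $u=0$ otherwise. Output the last survivor.

In Steps 3 and 4 we have $2\le j\le3d+1$, so $j\le4d$ and every call has $u\le d/2$. Call Step 1, each cut and each league a *stage*. The sequence of sizes is deterministic and there are $O(L)$ stages. The budget is split equally among them.

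**Theorem 3 (Quota-Heats: error bound with top-$m$ ranking feedback).** *For every instance $\theta$ and every $Q\ge Cn^3L$, Quota-Heats errs with probability at most*
$$k^{Cnk}\exp\Big(-\frac{c\,Q\,G(\theta)}{L}\Big).$$
*In particular, its exponent is at least $cG(\theta)/L$.*

**Proof sketch.** There are three claims.

**Claim-1:** Suppose $b$ defeats item 1. Each draw that falls in a light set, while both items are still available, reduces the probability of this event by a fixed factor (Lem. 7).

**Claim-2:** One of the two padding rules is light enough (Lem. 8), and the quotas force a constant fraction of all draws to be of that kind (Lem. 9).

**Claim-3:** To be discarded, item 1 must be defeated by an item far down the true order. In a league this must happen in many heats (Lems. 10 and 11).

The details are in Appendix B. □

**Remark 1.** For $\theta=(1,\eta,\dots,\eta)$ with $\eta\le\frac12$,
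$$G(\theta)\asymp\min\Big\{\ln\frac1\eta,\ \frac{mk}{n}\ln\Big(1+\frac1{k\eta}\Big)\Big\}.$$
If $\eta\le k^{-2}$ and $n\ge mk$, this is of order $mk$ times the rate for pairwise comparisons. The gain familiar from worst-case PAC bounds is only $m$ [2]. In the second row of the table above, neither $k$ nor $m$ helps. In the third row, increasing $k$ hurts.

## 4 Instance-dependent lower bound on the error probability

**Theorem 4 (Lower bound for every instance).** *For every algorithm $\mathcal A$, instance $\theta$ and budget $Q$,*
$$\delta_{\mathcal A}(\theta,Q)\ge\tfrac14\exp\big(-64\,Q\,G(\theta)\big).$$
*Hence $E^*(\theta)\le64G(\theta)$, and Quota-Heats is within a factor $O(L)$ of $E^*(\theta)$ on every instance.*

**Proof sketch.** We compare a random relabelling of $\theta$ with a reference model that carries no information about the best label. The first two terms of $G$ come from exchanging items 1 and 2.

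For $g_j$, exchanging item 1 with a random item is not enough: the weight left at label 1 would be random, and the learner could measure it. Instead we move weights along a random cycle through blocks of doubling size. Labels that move often move only a short distance. The details are in Appendix C. □

**Remark 2.** When all weights are of constant order, the converse stated in [1] can be stronger than Thm. 4 by a logarithmic factor. We do not use it. For played sets containing item 1, its proof bounds $\sum_{a\ge2}\theta_a$ by the weight of the played set, which is not valid in general. Thm. 5 gives a converse of that sum type over a class of instances.

**Remark 3.** Suppose sets of any size up to $k$ may be played. Then Thms. 3 and 4 hold with the $W$ term deleted and $L=\ln(2+n/m)$. The other parts of the lower bound never use $|S|=k$. For the upper bound, add $k$ dummy items and let their weights tend to zero. The limiting feedback can be simulated, and the bound for each $Q$ passes to the limit.

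## 5 The price of not knowing the instance

### 5.1 The optimal exponent with known upper bounds on the weights

Write $\theta'\preceq\theta$ if the sorted, normalised weights satisfy $\theta'_j\le\theta_j$ for all $j$. Put $\Sigma=\sum_{j=2}^k\theta_j/\Delta_j^2$ and
$$H(\theta)=\frac1{f(\Delta_2,\theta_2)}+\frac1{mf(\Delta_2,W)}+\frac1{m\ln(1+1/\Sigma)}+\sum_{j>k}\frac1{mk\,f(\Delta_j,k\theta_j)}.$$

**Theorem 5 (Matching bounds).** *For all $n,k,m$ and $\theta$,*
$$\sup_{\mathcal A}\ \inf_{\theta'\preceq\theta}E_{\mathcal A}(\theta')\ \asymp\ \frac1{H(\theta)}.$$

**Proof sketch.** For achievability, we merge some cuts of Quota-Heats and give each stage a budget inversely proportional to its rate. For the converse, we raise a randomly chosen item to weight 1, choosing each item in proportion to its difficulty. The details are in Appendix D.1. □

### 5.2 The factor $L$ is optimal

**Theorem 6 (Price of adaptation).** *For all $1\le m<k\le n$,*
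$$\inf_{\mathcal A}\ \sup_\theta\ \frac{E^*(\theta)}{E_{\mathcal A}(\theta)}\ \asymp\ \ln\Big(2+\frac{n-k}{m}\Big).$$

**Proof sketch.** The upper bound combines Thms. 3 and 4. For the lower bound, we form about $L$ groups of sizes $2m,4m,\dots$ and leave at least $k$ light items as padding. Some group receives only an $O(1/L)$ share of the list positions, and we hide the best item there. A tailored algorithm avoids this loss by Thm. 5. The details are in Appendix D.2. □

## 6 Conclusion and Future Work

The rate $G(\theta)$ determines the fixed-budget exponent of every PL instance up to the factor $L$, and every algorithm loses that factor on some instance.

Two limitations remain. Our upper bounds concern exponents: the constants are large, and Thm. 3 is informative only when $QG/L$ exceeds a multiple of $nk\ln k$. Sharp bounds at moderate budgets remain open. Also, we place $E^*(\theta)$ itself only between $c/H(\theta)$ and $64G(\theta)$. The statements that are tight up to constants are Thms. 5 and 6.

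## References

[1] A. Saha and A. Gopalan. From PAC to instance-optimal sample complexity in the Plackett-Luce model. arXiv:1903.00558, 2019.

[2] A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. ALT, 2019.

[3] X. Chen, Y. Li and J. Mao. A nearly instance optimal algorithm for top-$k$ ranking under the multinomial logit model. SODA, 2018.

[4] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[5] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[6] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[7] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[8] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

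[9] J. Komiyama, K. Jang and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

[10] S. Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.

[11] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

[12] E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

[13] T. Cacoullos and M. Sobel. An inverse-sampling procedure for selecting the most probable event in a multinomial distribution. In *Multivariate Analysis*, Academic Press, 1966.

[14] H. Azari Soufiani, D. Parkes and L. Xia. Computing parametric ranking models via rank-breaking. ICML, 2014.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

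## Appendix A: Related Works

For classical bandits with $n$ arms, Audibert, Bubeck and Munos [4] proved a lower bound over relabellings and matched it within a factor $\log n$ by staged elimination; see also [5]. Kaufmann, Cappé and Garivier [6] proved a converse of sum type by raising one arm. Carpentier and Locatelli [7] showed that the factor $\log n$ is necessary. We borrow staged elimination and cyclic relabelling from [4], the change of measure from [6], and the use of many scales of difficulty from [7]. In those models, the information about an arm does not depend on what else is played. Crowded lists and forced padding therefore have no counterpart there.

General minimax exponents have been described as values of games [8, 9, 10], but these works do not evaluate the games for subset choice. Fixed-confidence algorithms can be converted to fixed-budget ones with logarithmic losses [11]. The resulting guarantees cannot reach $G$. Already for $n=k=2$, fixed confidence needs $\Omega(\ln\frac1\delta)$ plays however small $\theta_2$ is, whereas $G\to\infty$.

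For PL models, [1, 2, 3] treat PAC and fixed-confidence identification. Pairwise comparisons under a Condorcet assumption, including fixed budgets, are studied in [12]. We know of no earlier improvement on the fixed-budget bounds of [1] for general $k$ and $m$.

Our quotas are a form of inverse sampling [13], and the counts $w_{ab}$ are rank-breaking [14]. The league uses the standard affine family from universal hashing.

## Appendix B: Proofs for Sec. 3

Here a play means its first $\bar m$ draws. Note that $\bar m\ge m/3072$. Each stage has a budget $N\ge8n^3$, so every heat has $T\ge n$. Consequently
$$r\le\frac{3T\bar m}{u+1},\qquad r'\le\frac{2T\bar m}{d-u+1}.\tag{2}$$

### B.1 A head-to-head inequality

Fix $b\ne1$ and any adaptive sequence of boundedly many plays. Call a draw *open* if items 1 and $b$ are both available for it.

**Lemma 7.** *Let $x\ge\theta_b$. Before each open draw, let a set $R$ of available items be determined by the past. Suppose that either $R=\emptyset$, or $\{1,b\}\subseteq R$ and $\theta(R)\le1+x$. Let $M$ count the open draws that fall in $R$. Then*
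$$\Pr(w_{b1}\ge w_{1b},\ M\ge M_0)\le\exp\big(-M_0f(\Delta_b,x)/36\big).$$

*Proof.* Put $s=\sqrt{\theta_b}$ and $\rho=1-(1-s)^2/(1+x)$. The quantity $s^{w_{1b}-w_{b1}}$ changes only at open draws. It is multiplied by $s$ if item 1 is drawn and by $1/s$ if $b$ is drawn.

Given that an open draw falls in a set $R\supseteq\{1,b\}$, the mean multiplier is $1-(1-s)^2/\theta(R)$. This is always at most 1, and it is at most $\rho$ when $\theta(R)\le1+x$. A draw outside such a set has multiplier 1. Hence $s^{w_{1b}-w_{b1}}\rho^{-M}$ is a supermartingale. By Markov's inequality, the probability in question is at most $\rho^{M_0}$.

Now use $s\le\sqrt x$, $(1-s)^2\ge\Delta_b^2/4$ and $(\sqrt x+2)^2\le\frac92(1+2x)$:
$$\rho^{-2}-1=\frac{(1-s)^2(1+2x+2s-s^2)}{(x+2s-s^2)^2}\ge\frac{(1-s)^2(1+2x)}{x(\sqrt x+2)^2}\ge\frac{\Delta_b^2}{18x}.$$
By (1), $\ln(1/\rho)\ge f(\Delta_b,x)/36$. □

### B.2 The weight of the padding

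Let $i_0=2+\lfloor d/32\rfloor$, $d'=d\wedge k$ and $\Theta=\theta([n])$. Let $V$ be the largest total weight of at most $k$ items of index at least $i_0$, and put
$$\Pi=V\wedge\theta(P).$$
Clearly $V\le k\theta_{i_0}$. Splitting the indices at $d$ and $d+m$ also gives
$$V\le d'\theta_{i_0}+m\theta_2+W.\tag{3}$$

**Lemma 8.** *If Step 1 has budget $N$, then $\Pi\le C(W+m)$ except with probability at most $2^ne^{-Nm/\Theta}$.*

*Proof.* Let $C_0$ be a large constant. If $d'\theta_{i_0}\le C_0(W+m)$, the claim follows from (3). Assume the opposite. Then $d'>C_0(W+m)\ge C_0$ and $i_0\le d$.

Let $U$ be the weight of a uniformly random $(k-1)$-subset of $[n]\setminus\{d+1\}$, and put $\beta=\mathbb E\frac1{1+U}$. The number of items of $[i_0]$ in this subset is hypergeometric, with mean
$$i_0\frac{k-1}{n-1}\ge\frac d{32}\cdot\frac k{2n}\ge\frac{d'}{128}.$$
Thus $1\le\mathbb EU\le k\Theta/n$, and Jensen's inequality gives $\beta\ge n/(2k\Theta)$.

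If $U<1$, that number is below $1/\theta_{i_0}<d'/256$. The Chernoff bound holds for sampling without replacement [15], so $\Pr(U<1)\le e^{-d'/1024}$. Also $U\le d'+W+m\le2d'$, so $\beta\ge1/(3d')$. For $C_0$ large, it follows that
$$d'\Pr(U<1)\le\beta.\tag{4}$$

Let $\pi_a$ be the probability that $a$ takes first place in one play of Step 1. Given that $a$ is played, the weight of its opponents is stochastically at most $U$ if $a\le d$, and stochastically at least $U$ if $a>d$. This follows by exchanging $a$ with $d+1$. Therefore
$$\pi_a\ge\tfrac kn\,\beta\theta_a\quad(a\le d),\qquad \pi_a\le\tfrac kn\big(2\beta\theta_a+\Pr(U<1)\big)\quad(a>d).$$

Let $Z=\{d+1,\dots,n\}$, so $\theta(Z)\le W+m$. Fix a $k$-set $P_0$ with $\theta(P_0)>13(W+m)$, and put $X=P_0\setminus Z$ and $Y=Z\setminus P_0$. Then $|X|=|Y|\le d'$. By (4),
$$\pi(X)\ge12\tfrac kn\beta(W+m),\qquad\pi(Y)\le3\tfrac kn\beta(W+m).$$
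If $P=P_0$, then $X$ took no more first places than $Y$. By the Chernoff bound for a sum of independent $\{-1,0,1\}$ variables, this has probability at most
$$\Big(1-\big(\sqrt{\pi(X)}-\sqrt{\pi(Y)}\big)^2\Big)^N\le e^{-N\pi(X)/4}\le e^{-Nm/\Theta}.$$
A union bound over $P_0$ finishes the proof. □

We will use the consequence
$$mf(\Delta_2,\Pi)\ge cG.\tag{5}$$
It holds surely if $\theta_2\le\frac12$, and on the event of Lem. 8 if $\theta_2>\frac12$.

To see this, note that $mf(\Delta_2,m\theta_2)\ge f(\Delta_2,\theta_2)\ge G$ and $mf(\Delta_2,W)\ge G$. If $\theta_2>\frac12$, then $\Pi\le C(W+2m\theta_2)$, and (1) gives (5). If $\theta_2\le\frac12$, then $\Delta_2\ge\Delta_{i_0}/2$. Since $d'\le32(i_0\wedge k)$, we get $mf(\Delta_2,d'\theta_{i_0})\ge cg_{i_0}$. Now (1) and (3) give (5).

### B.3 Heats, cuts and leagues

Probabilities in this subsection are conditional on $P$ and on everything before the subroutine starts.

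**Lemma 9.** *Consider a heat whose starters include 1 and $b$, and let $2\le i\le b$. Suppose at most $(u+1)/24$ starters lie in $\{2,\dots,i-1\}$. Let $B$ be the total weight of the starters of index at least $i$. Then*
$$\Pr(b\text{ defeats }1)\le e^{-cTmf(\Delta_i,B+\Pi)}+e^{-cTf(\Delta_2,\theta_2)}.$$
*The second term can be omitted if $u+1\ge m/64$.*

*Proof.* If $V\le\theta(P)$, select the first half of the heat. In that half, let $R$ consist of the available items among the following: item 1, the starters of index at least $i$, and the non-starters of index at least $i_0$.

Otherwise select the second half. There, let $R$ consist of the available items among item 1, the starters of index at least $i$, and $P$. In the half not selected, put $R=\emptyset$. In both cases $\theta(R)\le1+B+\Pi$.

The selected half has $T\bar m$ draws. We bound those whose item is excluded from $R$. By (2), excluded starters take at most $\frac{u+1}{24}r\le T\bar m/8$ draws. Excluded non-starters occur only in the first half. They take at most $\lfloor d/32\rfloor r'\le T\bar m/8$ draws, since $d-u\ge d/2$.

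Suppose $b$ defeats 1. Both are finishers, so both are in every play. A draw can fail to be open only in one of the $w_{1b}+w_{b1}$ plays that list one of them.

If $w_{1b}+w_{b1}\le T/4$, then $M\ge T\bar m/2$. The same holds if $\bar m=1$, since then all draws are open. Lem. 7 bounds these cases by the first term.

If $w_{1b}+w_{b1}>T/4$, apply Lem. 7 to the whole heat with $R=\{1,b\}$ and $x=\theta_b$. Since $f(\Delta_b,\theta_b)\ge f(\Delta_2,\theta_2)$, this gives the second term.

Finally, suppose $u+1\ge m/64$ and $\bar m\ge2$, so that $\bar m\le m/1536$. Then
$$w_{1b}+w_{b1}<2r\le384\,T\bar m/m\le T/4,$$
so the last case cannot occur. □

**Lemma 10.** *Consider Cut$(A,u)$ with $1\in A$. Put $i=2+\lfloor u/24\rfloor$ and define $B$ as in Lem. 9. Item 1 is discarded with probability at most $2ke^{-cN\gamma}$, where*
$$\gamma=\min\{mf(\Delta_i,B+\Pi),\ f(\Delta_2,\theta_2)\}.$$
*The second entry can be omitted if $u+1\ge m/64$. Moreover,*
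$$B\le\min\{|A|\theta_i,\ \ d\theta_i+m\theta_2+W,\ \ \Sigma\}.\tag{6}$$

*Proof.* If item 1 is discarded, it has at least $u+1$ defeats. One of them is by an item $b\ge u+2\ge i$. Apply Lem. 9 and sum over $b$.

The first bound in (6) is immediate, and the second is obtained as in (3). The third holds because $B\le\sum_{a=2}^k\theta_a$. □

**Lemma 11.** *A league on $j$ survivors discards item 1 with probability at most $(4k)^{nk}e^{-cNg_i}$, where $i=2+\lfloor2^{-16}j\rfloor$.*

*Proof.* There are $p(p-1)\le4j^2$ heats. Each survivor starts in $k(p-1)\le2jk$ of them. Each pair starts together in exactly $\lambda=k(k-1)\ge k^2/2$ of them.

*Every discarded item has many defeats.* There are $\lambda\binom j2\ge\lambda j^2/4$ meetings of pairs. At most $4j^2uk\le\lambda j^2/8$ of these involve a promoted starter. Each other meeting produces a defeat. No item has more than $\lambda j$ defeats, so at least $j/16$ items have at least $\lambda j/16$ defeats. Hence every discarded item has that many.

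*Few of item 1's defeats are explained by strong items.* Call $2,\dots,i-1$ *strong*. They meet item 1 at most $2^{-16}\lambda j$ times in total. Call a heat with starter 1 *crowded* if it has more than $(u+1)/24$ strong starters. Since $(u+1)/24\ge k/1536$, there are at most $1536\cdot2^{-16}\lambda j/k$ crowded heats. So strong opponents and crowded heats together account for at most $1537\cdot2^{-16}\lambda j<\lambda j/32$ defeats of item 1.

If item 1 is discarded, it is therefore defeated by some $b\ge i$ in each of at least
$$h=\Big\lceil\frac{\lambda j}{32k}\Big\rceil\in[jk/64,\ jk]$$
uncrowded heats.

*Probability.* Since $j\le4d$, we have $i\le i_0$, and so $B+\Pi\le2k\theta_i$. Also $u+1\ge m/64$. By Lem. 9, a given uncrowded heat produces such a defeat with probability at most $ke^{-cTmf(\Delta_i,k\theta_i)}$. This bound holds conditionally on the earlier heats.

There are at most $4^{jk}$ ways to choose the $h$ heats. Since $T\ge N/(16j^2)$, we have $hT\ge cNk/j$. The total probability is at most
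$$(4k)^{jk}\exp\Big(-cN\frac{mk}{j}f(\Delta_i,k\theta_i)\Big).$$
By (1), $\frac{mk}{j}f(\Delta_i,k\theta_i)\ge\frac ijg_i\ge2^{-16}g_i$. □

### B.4 Proof of Thm. 3

Each stage has $N\ge cQ/L$. The event of Lem. 8 is needed only if $\theta_2>\frac12$. In that case $G\le1$. The inequality $\ln(1+y)\le y$ also gives $W\le m/G$ and $\theta_j\le m/(jG)$ for $j\ge2$. Hence
$$\Theta\le m+\sum_{j=m+1}^{d+m}\theta_j+W\le\frac{(2+L)m}{G}.$$
If $d>0$, Step 1 is used with a constant share of the budget: we reserve $\lfloor Q/2\rfloor$ plays for it, and apply the equal split of Sec. 3 to the remaining plays. Step 1 then fails with probability at most $2^ne^{-cQG/L}$, and every other stage still has $N\ge cQ/L$. If $d=0$, then (3) shows that Step 1 cannot fail. We may therefore assume (5).

Each league has rate at least $G$ by Lem. 11. For a cut, (1), (5) and Lem. 10 reduce the claim $\gamma\ge cG$ to $mf(\Delta_i,B)\ge cG$. There are three cases.

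- *Opening cut.* Here $d\le48(i\wedge k)$, so $mf(\Delta_i,d\theta_i)\ge g_i/48$. Use $B\le d\theta_i+m\theta_2+W$ and (1).
- *Step 4 with $j>m$.* Here $j/192\le i\le j\le k$ and $B\le j\theta_i$. So $mf(\Delta_i,B)\ge g_i/192$.
- *Step 4 with $j\le m$.* Here $i=2$ and $B\le m\theta_2$. So $mf(\Delta_2,B)\ge f(\Delta_2,\theta_2)$.

The algorithm is correct if item 1 is never discarded. A union bound over the $O(L)$ stages proves the theorem. □

## Appendix C: Proofs for Sec. 4

Let $P_q^S$ be the law of the top-$m$ list of $S$ under weights $q$.

**Lemma 12.** *Fix a weight vector $q$. Let $\theta'$ be a random labelled instance taking finitely many values, such that no label is best with probability above $\frac12$. Suppose $\mathbb E\,\mathrm{KL}(P_q^S\|P_{\theta'}^S)\le D$ for every playable $S$. Then every algorithm has average error at least $\frac14e^{-2QD}$ on $\theta'$.*

*Proof.* Compare two joint laws of $\theta'$ and the history. In the first, feedback is generated from $q$, independently of $\theta'$. In the second, it is generated from $\theta'$. By the chain rule, the divergence from the first to the second is at most $QD$.

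The output differs from the best label of $\theta'$ with probability $\alpha\ge\frac12$ under the first law. Let $\delta$ be its probability under the second. Data processing gives $QD\ge\alpha\ln(1/\delta)-\ln2$, which proves the claim. □

Let $\varphi(t)=t-1-\ln t$. For $0<t<1$,
$$\varphi(t)\le f(1-t,t).\tag{7}$$
Indeed, with $y=t(1-t)$ we have $f(1-t,t)=-\ln t+\ln(1-y)$, and $\ln(1-y)\ge-\frac y{1-y}\ge t-1$.

For a set $R$, put $p_b=q_b/q(R)$. Let $K(R)$ be the divergence from one draw on $R$ under $q$ to one draw under $\theta'$. By the chain rule, $\mathrm{KL}(P_q^S\|P_{\theta'}^S)$ is the expectation, under $q$, of the sum of $K(R)$ over the $m$ successive sets of available items.

**Lemma 13.** *If $q_a<1=\theta'_a$, then*
$$K(R)\le2f\big(1-q_a,q(R)\big)\mathbf 1(a\in R)+\sum_{b\in R\setminus\{a\}}p_b\,\varphi(\theta'_b/q_b).$$

*Proof.* With $t_b=\theta'_b/q_b$, we have $K(R)=\ln\sum_bp_bt_b-\sum_bp_b\ln t_b$. Let $y=p_a\varphi(t_a)$ if $a\in R$, and $y=0$ otherwise. Put
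$$z=\sum_bp_bt_b-y=1+\sum_bp_b\ln t_b+\sum_{b\ne a}p_b\varphi(t_b).$$
Then $z>0$, because $t_a-\varphi(t_a)=1+\ln t_a>0$. By concavity,
$$\ln(z+y)\le\ln(1+y)+\frac{z-1}{1+y}\le\ln(1+y)+(z-1)+\frac y{1+y}\le2\ln(1+y)+z-1.$$
Finally, if $a\in R$, then $y=(1-q_a+q_a\ln q_a)/q(R)\le(1-q_a)^2/q(R)$. □

### Proof of Thm. 4

For each term of $G$, we apply Lem. 12 to a random relabelling of $\theta$, with $D$ at most 32 times that term.

**The term $f(\Delta_2,\theta_2)$.** Let $\theta'$ exchange the first two weights with probability $\frac12$, and take $q=(1,1,\theta_3,\dots,\theta_n)$. The two models differ in one exponential clock. Data processing and (7) give $D\le\varphi(\theta_2)\le f(\Delta_2,\theta_2)$.

**The term $mf(\Delta_2,W)$.** Use the same $\theta'$ with $q=(\theta_2,\theta_2,\theta_3,\dots,\theta_n)$. Every draw has more than $k-m$ available items, so $q(R)\ge W$. Lem. 13 gives $D\le2mf(\Delta_2,W)$.

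**The term $g_j$.** By (1),
$$g_j/m\ge f(\Delta_j,\theta_j)/j.\tag{8}$$
For $j<8$ this gives $f(\Delta_2,\theta_2)\le8g_j$, so the first case suffices.

Let $j\ge8$. Put $x_i=\ln(1/\theta_i)$ and $\tau=4x_j/j$. Let $v$ maximise $x_i-\tau i$ over $2\le i\le j$. Then
$$v\le2+j/4,\qquad x_i-x_v\le\tau(i-v)\quad(v\le i\le j).$$
Define the blocks
$$A_t=\{v+2^t-1,\dots,v+2^{t+1}-2\},\qquad t=0,\dots,z,$$
where $z$ is the largest index with $A_z\subseteq[j]$. Since $j-v+1\ge j/2\ge4$, we have $z\ge1$ and $2^z>j/8$.

Choose $a_t\in A_t$ uniformly and independently, so $a_0=v$. Define $\theta'$ by
$$\theta'_1=\theta_v,\qquad\theta'_{a_t}=\theta_{a_{t+1}}\ \ (t<z),\qquad\theta'_{a_z}=1,$$
leaving all other weights unchanged. This is a relabelling of $\theta$, and its best label is uniform on $A_z$. Take $q=(\theta_v,\theta_2,\dots,\theta_n)$. Fix $R$ with $|R|\le k$, and average the two terms of Lem. 13 with $a=a_z$.

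*The raised item.* Let $s=|R\cap A_z|\le j\wedge k$. Then $q(R)\ge s\theta_j$, and $a_z\in R$ with probability at most $8s/j$. By (1), the first term has mean at most
$$\frac{16s}{j}f(\Delta_j,s\theta_j)\le\frac{16g_j}{m},$$
and it vanishes if $s=0$.

*The lowered items.* A label $b\in A_t$ with $t<z$ is changed with probability $2^{-t}$. Its weight is then multiplied by $e^{-h}$, where $0\le h\le x_j\wedge(2^{t+2}\tau)$. The function $h\mapsto\varphi(e^{-h})$ is convex and vanishes at 0. Hence
$$\varphi(e^{-h})\le\frac h{x_j}\varphi(\theta_j)\le\frac{16\cdot2^t}{j}\varphi(\theta_j).$$
By (7) and (8), the mean contribution of $b$ is at most $16p_bg_j/m$.

Thus $\mathbb EK(R)\le32g_j/m$ for every $R$, and $D\le32g_j$. □

## Appendix D: Proofs for Sec. 5

### D.1 Proof of Thm. 5

**Converse.** For each of the four terms of $H$, we find an instance $\theta'\preceq\theta$ on which the exponent is at most a constant divided by that term. Thm. 4 handles the first two.

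For the other two, take $q=(\theta_n,\theta_2,\dots,\theta_n)$. Draw a label $a\ge2$ from a distribution $\nu$, and raise its weight to 1. The result $\theta'$ satisfies $\theta'\preceq\theta$. By Lem. 13,
$$\mathbb EK(R)\le2\sum_{a\in R}\nu_af(\Delta_a,q(R)).$$

For the third term, let $\nu_a=\theta_a/(\Delta_a^2\Sigma)$ for $2\le a\le k$. Jensen's inequality gives
$$\mathbb EK(R)\le2\ln\Big(1+\sum_{a\in R}\frac{\nu_a\Delta_a^2}{q(R)}\Big)\le2\ln(1+1/\Sigma).$$

For the fourth term, assume $n>k$. Let $\Lambda=\sum_{a>k}1/f(\Delta_a,k\theta_a)$ and $\nu_a=1/(\Lambda f(\Delta_a,k\theta_a))$ for $a>k$. By (1),
$$f(\Delta_a,q(R))\le\Big(1+\frac{k\theta_a}{q(R)}\Big)f(\Delta_a,k\theta_a).$$
Hence $\mathbb EK(R)\le4k/\Lambda$.

If all $\nu_a\le\frac12$, Lem. 12 applies with $D=2m\ln(1+1/\Sigma)$ or $D=4mk/\Lambda$, respectively. One of the finitely many instances has error at least the average for infinitely many $Q$. Its exponent is at most $2D$.

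If some $\nu_a>\frac12$, then $\Sigma$ or $\Lambda$ is at most twice one of its summands. The corresponding term of $H$ is then at most $2/G$, and Thm. 4 suffices.

**Achievability.** First, $1/G\le CH$. Indeed:

- If $j\le k$, then $\Sigma\ge j\theta_j/(2\Delta_j^2)$, so the third term of $H$ is at least $1/(2g_j)$.
- If $k<j\le2k$, then $g_j\ge g_k/2$.
- If $j>2k$, the fourth term of $H$ is at least $1/(2g_j)$.

We modify Step 4. Number its cuts $t=1,2,\dots$, with sizes $j_t$, parameters $u_t$ and indices $i_t=2+\lfloor u_t/24\rfloor$. Let $v$ be the last $t$ with $\theta_{i_t}\le\frac12$, or $v=0$ if there is none.

Omit the cuts before $v$. If $v\ge1$, apply the cut with parameter $u_v$ directly to the current survivors. Among the later cuts, keep those with $j_t>W+m$. Replace the rest, if any, by a single cut with $u=0$.

Passing from $\theta$ to $\theta'\preceq\theta$ can only increase the gaps, and can only decrease $V$, $W$, $\Theta$ and the bounds in (6). So it suffices to evaluate the rates in Lems. 8, 10 and 11 at $\theta$. We show that their reciprocals sum to at most $CH$.

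*Step 1.* Its guarantee is needed only when $\theta_2>\frac12$. Then $\ln(1+y)\le y$ gives $mH\ge\sum_{a\ge2}\theta_a\ge\Theta/3$. So $\Theta/m\le3H$. Otherwise, assign this stage the nominal rate $G$.

*Opening cut.* Its rate is at least $cG$, as in Appendix B.4.

*Leagues.* Only $O(1)$ leagues have $i\le2k$, and each has rate at least $G$. For the others,
$$\frac1{g_i}\le2\sum_{i/2<a\le i}\frac1{mk\,f(\Delta_a,k\theta_a)}.$$
The sizes $j$ decrease geometrically and $i\asymp j$. So each $a$ occurs in $O(1)$ of these sums, and their total is at most $CH$.

*Cut $v$.* Here $\Delta_i\ge\frac12$ and $B\le\Sigma$. By (1) and (5), the rate is at least $c\min\{G,m\ln(1+1/\Sigma)\}\ge c/H$.

*Retained cuts after $v$.* Here $\theta_i>\frac12$ and $j>W+m$. So $B+\Pi\le Cj\theta_i$ and $u+1\ge m/64$. By Lem. 10, the reciprocal rate is at most
$$\frac{Ci\theta_i}{m\Delta_i^2}\le\frac Cm\sum_{i/2<a\le i}\frac{\theta_a}{\Delta_a^2}.$$
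Again each $a$ occurs $O(1)$ times. The total is at most $C\Sigma/m\le CH$.

*The replacement cut.* It occurs only if $\theta_2>\frac12$. Then $B\le W+m\le W+2m\theta_2$, so its rate is at least $cG$.

Give each stage a share of the budget proportional to the reciprocal of its rate bound. Every stage then fails with exponent at least $c/H$, on every $\theta'\preceq\theta$. □

### D.2 Proof of Thm. 6

Thms. 3 and 4 give the upper bound. The ratio is always at least 1, so for the lower bound we may assume $d\ge8m$.

Put $z=\lfloor\log_2(d/m)\rfloor-1\asymp L$ and $\eta=n^{-2}$. Define a reference model $q$ with groups $s=1,\dots,z$. Group $s$ contains $m2^s$ items of weight $e^{-\eta2^s}$. The groups contain fewer than $d$ items in total. Give the remaining items, at least $k$ of them, weight $1/n$.

For $a$ in group $s$, let $\theta^a$ be obtained by raising the weight of $a$ to $e^{\eta2^s}$ and normalising.

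**A tailored algorithm does well on $\theta^a$.** In this instance $W\le1$. An item of group $t$ other than $a$ has gap at least $\eta(2^s+2^t)/2$. Every item outside the groups has gap at least $\frac12$. Using $1/\ln(1+y)\le1+1/y$,
$$H(\theta^a)\le\frac4{\Delta_2^2}+\frac2m\sum_{j\ge2}\frac1{\Delta_j^2}\le\frac C{\eta^2}\Big(4^{-s}+\sum_{t\ge1}\frac{2^t}{(2^s+2^t)^2}\Big)+8n\le\frac C{\eta^22^s}.$$
By Thm. 5, $E^*(\theta^a)\ge c\eta^22^s$.

**Any fixed algorithm does badly on some $\theta^a$.** Run $\mathcal A$ on $q$ with budget $Q$. There are at most $mQ$ draws, so some group $s$ receives at most $mQ/z$ of them in expectation. At most one item is output with probability above $\frac12$. Hence this group contains an item $a$ that is output with probability at most $\frac12$ and drawn at most $2Q/(z2^s)$ times in expectation.

Passing from $q$ to $\theta^a$ multiplies the weight of $a$ by $e^h$, up to normalisation, where $h=\eta2^{s+1}\le1$. A draw at which $a$ has probability $p$ under $q$ contributes divergence
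$$\ln\big(1+p(e^h-1)\big)-ph\le p(e^h-1-h)\le ph^2.$$
The divergence between the two histories is therefore at most $8\eta^22^sQ/z$. The data processing step of Lem. 12 shows that the error on $\theta^a$ is at least
$$\tfrac14\exp(-16\eta^22^sQ/z).$$

Some item $a$ is selected in this way for infinitely many $Q$. For that item,
$$E_{\mathcal A}(\theta^a)\le\frac{16\eta^22^s}{z}\le\frac{C}{L}E^*(\theta^a).\qquad\square$$
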